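# Accuracy versus Robustness in Localization by Spatially Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tran and Pham locate a uniformly distributed coordinate by asking $m$ of $n-1=2^m-1$ nested classifiers, each wrong with probability at most $\epsilon$. Their error bound relies on independent mistakes and does not vanish as $m$ grows. We address both limitations with one algorithm. Fix $0<\epsilon<1/2$ and a parameter $\tau$ in an explicit interval $(\epsilon,\tau_1]$. With $q\le\sqrt n$ queries and $q\to\infty$, its expected error is at most $e^{-qD(\tau)+o(q)}+O(1/n)$ under independent mistakes, where $D(\tau)$ is the binary divergence of $\tau$ from $\epsilon$. Under arbitrarily dependent mistakes it is at most $\epsilon/(1-\tau)+o(1)$. Whenever $\epsilon/(1-\tau)<1/2$, no algorithm with the second guarantee has a better exponent in the first.**

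## I. Introduction

An indoor location service has to turn a stream of signal fingerprints into coordinates quickly. Tran and Pham [1] train, for each dimension, one classifier for each of the nested regions $[i/n,1]$, where $n=2^m$, and position a device by bisection. For a uniform location and prediction errors of probability at most $\epsilon$, their Proposition III.1 bounds the expected error by

$$\frac{\epsilon(1+2\epsilon)}{2(1+\epsilon)}+\frac{1-\epsilon}{2^m}-\frac{(1-\epsilon)^m}{2^{m+1}(1+\epsilon)}. \tag{1}$$

This bound stays above $\epsilon/2$ however fine the grid is. Its derivation also treats mistakes as independent, although all classifiers read the same fingerprint. Noisy binary search removes the error floor but needs independence. Averaging the answers needs no independence but keeps the floor. A deployed system does not know which situation it faces.

We give one algorithm for both situations and determine the cost of serving both. For $0<\epsilon<1/2$, define

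$$\lambda=\tfrac12+\sqrt{\epsilon(1-\epsilon)},\qquad D(\tau)=\tau\ln\frac{\tau}{\epsilon}+(1-\tau)\ln\frac{1-\tau}{1-\epsilon},$$

and let $\tau_1\in(\epsilon,1/2)$ solve $D(\tau_1)=\frac12\ln(1/\lambda)$. For a uniform location, fixed $\epsilon$, fixed $\tau\in(\epsilon,\tau_1]$ and $m\to\infty$, we prove the following.

- With the same classifiers and the same $m$ queries as [1], the error under independence falls from (1) to $n^{-D(\tau)/\ln2+o(1)}$. With $(1+o(1))\ln n/D(\tau)$ queries it is $O(1/n)$.
- The same algorithm has error at most $\epsilon/(1-\tau)+o(1)$ under arbitrary dependence.
- If $\epsilon/(1-\tau)<1/2$, which always holds for $\epsilon\le1/4$, the exponent and the query count above are optimal among algorithms this robust.
- For $\epsilon\le1/3$, the smallest limiting error under dependence that is compatible with vanishing error under independence is $\epsilon/(1-\epsilon)$.

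§II reviews earlier work. §III presents the algorithm, its analysis and the lower bounds. §IV compares the bounds, and §V concludes.

## II. Related Work

Search with independent mistakes goes back to Horstein [2] and to Burnashev and Zigangirov [3]. The latter algorithm has expected error $O(\lambda^{q/2})$ after $q$ queries [4], the best published exponent we know of for this loss; see also [5]–[7]. These methods receive a fresh answer when they repeat a query, whereas a trained classifier repeats its mistake. For such persistent independent mistakes, Geissmann et al. [8] use $O(\log n)$ queries to come within $O(\log n)$ cells with high probability. None of these guarantees covers arbitrary dependence. At $\tau=\tau_1$, our algorithm keeps the exponent of [3], [4], never repeats a query, and is robust as well.

Without independence, counting the positive answers bounds the location error by the average classification error, up to quantization [9], [10]. Counting does not correct independent mistakes. Tao [11] fits monotone classifiers to arbitrary labels with few probes, but measures disagreement with those labels. Other work limits the number of lies [12] or the probabilities of error sequences [13]. Our dependent model limits only each classifier's overall error rate.

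We borrow several ideas. The randomized median rule and its potential function are from [3]. Using neighboring thresholds in place of repeated queries appears in [8], and setting aside queried elements appears in [14]. Testing a stochastic hypothesis and falling back on a robust method follows Bubeck and Slivkins [15]. Our contribution is a certificate whose running time has the optimal tail, a way to confine the search at no cost in the exponent, and the matching lower bound. We know of no earlier determination of this trade-off.

## III. Proposed Technique

Let the coordinate $X$ be uniform on $[0,1)$, which is divided into $n=2^m$ equal cells. Classifier $i\in\{1,\dots,n-1\}$ has threshold $i/n$ and gives one fixed answer $Z_i\in\{0,1\}$. The correct answer is 1 exactly when $X\ge i/n$.

An algorithm adaptively reads at most $q$ answers and outputs $\hat X\in[0,1]$. It may use coins independent of $(X,Z)$. We consider two worst cases of $\mathbb E|\hat X-X|$:

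- $E_{\rm ind}$ is the supremum over *independent models*: given $X$, mistakes are independent and each has probability at most $\epsilon$.
- $E_{\rm dep}$ is the supremum over *dependent models*: each classifier is wrong with overall probability at most $\epsilon$, and nothing else is assumed.

We use two standard inequalities [16]. First, if each of $s$ answers is wrong with conditional probability at most $\epsilon$ given the past, then for $\theta\ge\epsilon$,

$$\Pr(\text{at least }\theta s\text{ are wrong})\le e^{-sD(\theta)}. \tag{2}$$

Second, the mean of $s$ bits sampled without replacement differs from the population mean by more than $\delta$ with probability at most $2e^{-2\delta^2s}$.

### A. Conventional Bisection

Bisection has $E_{\rm ind}\ge\epsilon/4$, because a wrong first answer costs at least $|X-1/2|$.

Dependence can cost it a further logarithmic factor. Let $\epsilon=2^{-k}$ with $2\le k\le m$. For each search interval $[a,a+\ell)$ with $\ell\ge4\epsilon$, let its middle classifier err exactly when $X\in[a+\ell/4-\epsilon,\,a+\ell/4)$. Let all other answers be correct. These sets are disjoint, and on each of them the error is at least $\ell/4$. Each of the $k-1$ levels contributes at least $\epsilon/4$, so $E_{\rm dep}\ge(k-1)\epsilon/4$. Thus (1) can fail under dependence.

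### B. Certified Hierarchical Search

Fix $\tau\in(\epsilon,\tau_1]$ and write $D=D(\tau)$. Since $e^{-D(1/2)}=2\lambda-1\le\lambda^2$, we have $\tau_1<1/2$ and

$$\lambda\le e^{-2D},\qquad D(1/2)\ge4D. \tag{3}$$

In §III-B and §III-C, $q\le\sqrt n$ is sufficiently large in terms of $\epsilon$ and $\tau$, and implied constants depend only on these two numbers. Put

$$M=\lceil q^{1/5}\rceil,\qquad h=\lceil q^{3/5}\rceil,\qquad \delta=q^{-1/5},\qquad r=\sqrt{(1-\epsilon)/\epsilon}.$$

*1) Training:* The classifiers are those of [1]. For $g=1,\dots,M$, designate $q$ consecutive classifiers with thresholds in $((g-1)/M,\,g/M)$ as *gate* $g$. The *span* of a gate is the half-open interval from its first threshold to its last.

*2) Positioning:* Order the classifiers of each gate uniformly at random. To *sample* a gate is to read the next classifier in this order. A gate cannot be exhausted before the budget is.

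**Step 1 (screening).** Sample every gate $h$ times. Let $v$ be the mean of these $Mh$ answers, and let $j$ be the number of gates showing a strict majority of ones. Discard gates $j$ and $j+1$, where they exist, and retain the others.

**Step 2 (certification).** A *test* of a gate draws new samples until it has at least $h$ of them and one value makes up at least a fraction $1-\tau$ of them. That value becomes the gate's *label*.

Test each retained gate once. While some two consecutive retained gates have labels $0,1$ in this order, test both again and replace their labels. If the budget does not allow this step to finish, output $v$.

Otherwise the labels read $1,\dots,1,0,\dots,0$. Let $G_-$ be the last gate labeled 1 and $G_+$ the first labeled 0. If one of them does not exist, ignore the instructions concerning it.

**Step 3 (search).** Let $t$ be the remaining budget. Let $N$ be the smaller of $n$ and the least power of two that is at least $e^{Dt}$. The *cuts* are:

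- the unread classifiers outside $G_\pm$ whose thresholds are multiples of $1/N$;
- the gates $G_-$ and $G_+$, each treated as one cut occupying its span.

The cuts divide the rest of $[0,1)$ into at most $N+2$ *bins*. Give each bin weight 1. Add weight $(N+2)r^h$ to the bin just right of $G_-$, and the same to the bin just left of $G_+$.

A bin is a *median* if the fractions $a$ and $b$ of the total weight strictly to its left and right are both at most $1/2$. Repeat the following $t$ times.

1. Take a median bin. Choose its left boundary with probability $p_L=\frac{1/2-b}{1-a-b}$ and its right boundary with probability $p_R=\frac{1/2-a}{1-a-b}$. If the chosen boundary is 0 or 1, end the round.
2. Query the chosen cut, drawing one sample if it is a gate. Divide by $r$ the weights of all bins on the side contradicted by the answer.
3. If the cut is a single classifier, delete it and merge its two neighboring bins, adding their weights.

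Finally, take a median bin. Among its cells, choose one that disagrees with the fewest answers read, and output its center.

The algorithm makes at most $q$ queries and reads no classifier twice.

### C. Error Analysis

*1) Dependent mistakes:* Fix $X$ and $Z$. Let $d$ be the fraction of wrong answers among all $Mq$ gate classifiers.

Call the random orders *regular* if, in each gate, every run of at least $h$ consecutive positions has mean within $\delta$ of the gate's mean. Regularity fails with probability at most $2Mq^2e^{-2\delta^2h}=O(q^{-1/5})$. Assume that it holds.

The correct answers of the gate classifiers have mean within $1/M$ of $X$. Therefore

$$|v-X|\le d+\delta+1/M. \tag{4}$$

Now suppose Step 3 is reached. A gate labeled 0 has mean at most $\tau+\delta$, and a gate labeled 1 has mean at least $1-\tau-\delta$.

We claim that no median bin ever lies to the right of $G_+$. Let $R$ be the total weight to the right of $G_+$, and let $w$ be the weight of the bin just left of it. Initially $R/w<r^{-h}$.

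Until the claim first fails, all queried cuts are at or to the left of $G_+$. A query to its left scales $R$ and $w$ equally, and merging can only increase $w$. A sample of $G_+$ multiplies $R/w$ by $r$ if it is 1 and by $1/r$ if it is 0.

Any run of at least $h$ samples of $G_+$ has mean at most $\tau+2\delta\le1/2$. So among its samples in Step 3, ones never outnumber zeros by $h$. Hence $R<w$ throughout, and $R$ is less than half the total weight. This proves the claim. By symmetry, $\hat X$ lies between $G_-$ and $G_+$.

At least $M|\hat X-X|-2$ gates lie strictly between $\hat X$ and $X$, and at most two were discarded. Each retained one has the label that agrees with $\hat X$, so at least a fraction $1-\tau-\delta$ of its answers are wrong. Consequently,

$$|\hat X-X|\le\frac{d}{1-\tau-\delta}+\frac4M. \tag{5}$$

Every dependent model has $\mathbb Ed\le\epsilon$. Averaging the bound $d/(1-\tau-\delta)+\delta+4/M$, which covers both (4) and (5), gives

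$$E_{\rm dep}\le\frac{\epsilon}{1-\tau}+O(q^{-1/5}). \tag{6}$$

*2) Independent mistakes, screening:* Let $\mathcal B$ be the event that $X$ lies in the span of a retained gate. Suppose $X$ lies in the span of gate $g$ and every other gate shows a correct strict majority. Then $j\in\{g-1,g\}$, so gate $g$ is discarded. By (2) and (3),

$$\Pr(\mathcal B)\le\frac{Mq}{n}\cdot Me^{-4Dh}=O(1/n). \tag{7}$$

Now condition on $X$ and on an outcome of Step 1 outside $\mathcal B$. The classifiers of a retained gate share one correct answer. Every later query reads a new classifier, so it is wrong with conditional probability at most $\epsilon$.

*3) Independent mistakes, certification:* For the analysis only, let Step 2 continue with correct answers once the budget is spent. At most $q$ answers are then wrong, so no test is longer than $\lceil q/\tau\rceil$.

Let $T$ be the length of a test, and condition on everything before it. If $T=s>h$, more than a fraction $\tau$ of its first $s-1$ samples were wrong. By (2),

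$$\mathbb Ee^{DT}\le e^{Dh}+e^Dq/\tau\le2e^{Dh}.$$

A wrong label at length $s$ requires at least $s/2$ mistakes. By (2) and (3),

$$\mathbb E\big[e^{DT}\mathbf 1_{\rm wrong}\big]\le\sum_{s\ge h}e^{-3Ds}=O(e^{-3Dh}).$$

With $K=4e^{Dh}$, it follows that

$$\mathbb E\big[e^{DT}K^{2\cdot\mathbf 1_{\rm wrong}}\big]\le2e^{Dh}+O(e^{-Dh})\le K.$$

Let the first $u$ tests use $S_u$ samples and produce $f_u$ wrong labels. The last inequality shows that $e^{DS_u}K^{2f_u-u}$ is a nonnegative supermartingale starting at 1.

A pair labeled $0,1$ contains a wrong label, which retesting erases. So the number of retested pairs is at most the number of wrong labels produced, which is at most $q$. Step 2 therefore ends, and at its end $u\le M+2f_u$. By optional stopping, its total length $S$ satisfies $\mathbb Ee^{DS}\le K^M$.

Put $t=q-Mh-S$, which is negative exactly when the algorithm falls back on $v$. We obtain

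$$\mathbb Ee^{-Dt}\le e^{-Dq}e^{DMh}K^M=e^{-Dq+O(q^{4/5})}. \tag{8}$$

*4) Independent mistakes, search:* If $t<0$, the error is at most $1\le e^{-Dt}$. Otherwise, condition also on Step 2. Let $\Phi$ be the total weight of the bins not containing $X$, divided by the weight of the bin containing $X$. Initially,

$$\Phi\le(N+2)(1+2r^h)\le9Nr^h\le18r^he^{Dt}.$$

Suppose a query separates a fraction $\sigma$ of the other bins' weight from the true bin. The separated part of $\Phi$ is divided by $r$ after a correct answer and multiplied by $r$ after a wrong one. Since $(1-\epsilon)/r+\epsilon r=2\lambda-1$, the expected factor by which $\Phi$ changes is at most $1-2\sigma(1-\lambda)$.

We check, as in [3], that $\mathbb E\sigma\ge1/2$. Normalize the total weight to 1. The expected weight on either side of the chosen boundary is $1/2$, which settles the case where the true bin is not the chosen median. If it is the chosen median, the expected separated weight is

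$$p_La+p_Rb=\frac{a+b}{2}+\frac{(a-b)^2}{2(1-a-b)}\ge\frac{a+b}{2}.$$

Merging never increases $\Phi$. Each round thus multiplies $\mathbb E\Phi$ by at most $\lambda$. If $\Phi<1$ at the end, the true bin is the only median. By Markov's inequality and (3), the final bin misses $X$ with probability at most

$$18r^he^{Dt}\lambda^t\le18r^he^{-Dt}. \tag{9}$$

Suppose the final bin contains $X$. Every multiple of $1/N$ in its interior belongs to a classifier that has been read, so its length is at most $(q+1)/N$. If $N<n$, the error is at most $(q+1)e^{-Dt}$.

If $N=n$, all classifiers inside the bin have been read. A cell at distance $s$ cells from the true one can be chosen only if at least half of the $s$ classifiers between them are wrong. We bound this last event conditionally on $X$ alone, using (2) and (3). The total contribution of this case is at most

$$\frac1{2n}+\frac2n\sum_{s\ge1}se^{-4Ds}=O(1/n).$$

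Outside $\mathcal B$, the other cases together contribute at most $(18r^h+q+1)\,\mathbb Ee^{-Dt}$. The prefactor is $e^{O(q^{3/5})}$. Combining this with (6), (7) and (8) proves our main result.

**Proposition III.1 (Simultaneous Bounds on 1-D Location Error).** *Fix $0<\epsilon<1/2$ and $\tau\in(\epsilon,\tau_1]$, and let the location be uniform. For all sufficiently large $q$ and all $n=2^m\ge q^2$, certified hierarchical search makes at most $q$ queries and satisfies*

$$E_{\rm ind}\le e^{-qD(\tau)+O(q^{4/5})}+O(1/n),\qquad E_{\rm dep}\le\frac{\epsilon}{1-\tau}+O(q^{-1/5}).$$

*The threshold on $q$ and the implied constants depend only on $\epsilon$ and $\tau$.*

### D. Optimality Analysis

Consider any algorithm with at most $q$ queries. Even with correct answers it learns at most the cell of $X$, so $E_{\rm ind}\ge1/(4n)$.

For the main bound, we make dependent mistakes imitate independent ones at a decoy location. For locations $x,y$, define a law $P^\theta_{x,y}$ of the answers. A classifier whose correct answers for $x$ and $y$ agree gives that answer. Every other classifier independently sides with $x$ with probability $\theta$, and with $y$ otherwise.

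Fix $\theta\in[\epsilon,1)$ and $0<\gamma\le1/2$. Let $Y$ be uniform on $[0,\gamma)\cup[1-\gamma,1)$ and independent of $X$. Let $\Delta_\theta$ be the value of $\mathbb E|\hat X-Y|$ when the answers follow $P^\theta_{X,Y}$.

For each fixed $x$, a uniform true location $y$ with answers $P^\epsilon_{x,y}$ is an independent model. The density of $Y$ is at most $1/(2\gamma)$, so

$$\Delta_\epsilon\le E_{\rm ind}/(2\gamma). \tag{10}$$

Next let $X$ be the true location and put $\eta=\min\{1/2,\,\epsilon/(1-\theta)\}$. With probability $2\eta$, independently of $(X,Y)$, draw the answers from $P^\theta_{X,Y}$. Otherwise answer correctly.

Both $X$ and $Y$ have median $1/2$, so any threshold separates them with probability at most $1/2$. Each classifier therefore errs with probability at most $\eta(1-\theta)\le\epsilon$, and this is a dependent model. Moreover,

$$\mathbb E|X-Y|=\tfrac12-\mathbb E[Y(1-Y)]\ge\tfrac12(1-\gamma).$$

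The triangle inequality now gives

$$E_{\rm dep}\ge\eta\,(1-\gamma-2\Delta_\theta). \tag{11}$$

Taking $\theta=\epsilon$ and $\gamma=\sqrt{E_{\rm ind}}$ in (10) and (11) yields

$$E_{\rm dep}\ge\min\Big\{\frac12,\frac{\epsilon}{1-\epsilon}\Big\}\big(1-2\sqrt{E_{\rm ind}}\big). \tag{12}$$

If $E_{\rm ind}>1/4$, this choice of $\gamma$ is unavailable, but (12) is then trivial.

For $\theta>\epsilon$ we change measure. Given $X$, $Y$ and the coins, let $L$ be the log-likelihood ratio of the answers read, under $P^\theta_{X,Y}$ against $P^\epsilon_{X,Y}$. Under the first law, each newly read classifier separating $X$ from $Y$ adds a term with conditional mean $D(\theta)$ and a fixed finite variance $V$. Other queries add zero.

The centered sum is a martingale of variance at most $qV$. By Chebyshev's inequality, $L>qD(\theta)+q^{2/3}$ with probability at most $Vq^{-1/3}$. Splitting on this event and using (10),

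$$\Delta_\theta\le e^{qD(\theta)+q^{2/3}}\frac{E_{\rm ind}}{2\gamma}+Vq^{-1/3}. \tag{13}$$

Suppose that $E_{\rm dep}\le\epsilon/(1-\tau)+o(1)$ as $q\to\infty$, where $\tau\in[\epsilon,1)$ and $\epsilon/(1-\tau)<1/2$. For any fixed $\theta\in(\tau,1)$, choose $\gamma$ so that $\eta(1-\gamma)>\epsilon/(1-\tau)$. By (11), $\Delta_\theta$ is eventually bounded away from zero. Then (13) gives $E_{\rm ind}\ge e^{-qD(\theta)-o(q)}$, and we let $\theta$ decrease to $\tau$.

For completeness, we add a standard bound that needs no robustness, in the manner of [17], [18]. Let mistakes be independent with probability exactly $\epsilon$, fix the coins, and omit repeated queries. Let $w_z(x)$ be the probability of transcript $z$ at location $x$.

A query replaces $\int\sqrt{w_z}$ by two numbers whose sum is $\sqrt{2\lambda}\int\sqrt{w_z}$. Hence $\sum_z(\int\sqrt{w_z})^2\ge\lambda^q$ over final transcripts. For $c>0$, Cauchy–Schwarz gives

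$$\Big(\int\sqrt{w_z}\Big)^2\le2\ln(1+1/c)\int\big(|x-\hat X(z)|+c\big)\,w_z(x)\,dx.$$

Sum over $z$, average over the coins, and take $c=E_{\rm ind}$. This gives $\lambda^q\le4E_{\rm ind}\ln(1+1/E_{\rm ind})$, so $E_{\rm ind}\ge\lambda^{q+o(q)}$. We have proved the following.

**Proposition III.2 (Cost of Robustness).** *Fix $0<\epsilon<1/2$ and let the location be uniform. Every algorithm satisfies (12) and $E_{\rm ind}\ge1/(4n)$. Fix also $\tau\in[\epsilon,1)$ with $\epsilon/(1-\tau)<1/2$. Every family of algorithms, on any grids, with at most $q\to\infty$ queries and $E_{\rm dep}\le\epsilon/(1-\tau)+o(1)$ satisfies*

$$E_{\rm ind}\ge\exp\big(-q\min\{D(\tau),\ln(1/\lambda)\}-o(q)\big).$$

The two propositions match on their common range.

**Corollary III.3 (Exact Trade-off).** *Fix $0<\epsilon<1/2$ and $\tau\in(\epsilon,\tau_1]$ with $\epsilon/(1-\tau)<1/2$. Let the location be uniform, and consider algorithms with $E_{\rm dep}\le\epsilon/(1-\tau)+o(1)$. As $q\to\infty$ with $q\le\sqrt n$, the best achievable error under independence is*

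$$E_{\rm ind}=\exp\big(-(1+o(1))\min\{qD(\tau),\ln n\}\big).$$

*The least budget that achieves $E_{\rm ind}=O(1/n)$ is $(1+o(1))\ln n/D(\tau)$.*

For the last upper bound, take $q=\ln n/D(\tau)+C(\ln n)^{4/5}$, rounded up, with $C$ large.

Letting $\tau$ decrease to $\epsilon$ sufficiently slowly in Proposition III.1 gives $E_{\rm ind}\to0$ together with $E_{\rm dep}\le\epsilon/(1-\epsilon)+o(1)$. By (12), this level cannot be lowered when $\epsilon\le1/3$.

In two dimensions we run the algorithm once per coordinate. The expected Euclidean error is at most the sum of the two 1-D bounds.

## IV. Evaluation Study

Our comparison is analytical. Take $\epsilon=0.1$, for which (1) tends to about $0.0545$ and $\tau_1\approx0.267$. The table omits lower-order terms.

| $\tau$ | Bound on $E_{\rm dep}$ | $E_{\rm ind}$ with $m$ queries | Queries for $E_{\rm ind}=O(1/n)$ |
|---|---|---|---|
| 0.15 | 0.118 | $n^{-0.018}$ | $56.7\,m$ |
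| 0.20 | 0.125 | $n^{-0.064}$ | $15.6\,m$ |
| 0.25 | 0.133 | $n^{-0.133}$ | $7.5\,m$ |
| $\tau_1$ | 0.136 | $n^{-0.161}$ | $6.2\,m$ |

In each row, the last two entries are optimal given the robustness level. Any fixed level below $1/9$ forces an error floor under independence, even if all classifiers are read.

These results have three limits. First, they are asymptotic for fixed $\epsilon$, and we claim no gain on small grids. Second, the lower bounds involving robustness use the freedom of independent models to have error probabilities below $\epsilon$ that vary with the classifier and the location. Third, for $\tau>\tau_1$ we have not determined the best exponent. Our bounds place it between $\frac12\ln(1/\lambda)$ and $\ln(1/\lambda)$.

## V. Conclusions

For a uniform location and fixed $\epsilon<1/2$, the error floor of spatially hierarchical localization can be removed under independent mistakes without retraining or extra queries. The same algorithm keeps its limiting error below $2\epsilon$ under arbitrary dependence. In the range of Corollary III.3, robustness level $\epsilon/(1-\tau)$ permits exactly the accuracy exponent $D(\tau)$. Extending the exact trade-off beyond $\tau_1$ and reducing the lower-order terms are natural next steps.
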